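# Interactive Hash-and-Forward Relaying for the Two-Way Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the discrete memoryless separated two-way relay (TWR) channel, in which two full-duplex nodes exchange messages through a relay node (RN) and do not hear each other. The hash-and-forward (HF) region of Yılmaz and Knopp subtracts the entropy of the uplink noise from both downlink rates. We reduce this penalty by letting the nodes answer the RN's broadcasts with linear hashes, which the RN uses to remove noise.

We first derive an outer bound for non-adaptive codes, whose uplink signals ignore the downlink. We then prove a single-letter achievable region that contains the HF and noisy network coding regions. It meets the cut-set bound for every downlink when the uplink is $Y=X_1X_2N$ over a finite nilpotent group, with independent noise $N$ of entropy below one bit. On a second explicit family of channels, with growing alphabets, it meets the cut-set bound while the best non-adaptive sum rate tends to half the sum capacity. No larger ratio is possible.

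## I. Introduction

### A. Related Work on Two-Way Relaying

Let $X_1,X_2$ be the inputs of the nodes, $Y$ the observation of the RN, $X_R$ its input, and $Y_1,Y_2$ the downlink outputs. For independent inputs and a degraded downlink, Yılmaz and Knopp [1] showed that HF achieves
$$
\begin{aligned}
R_1&\le\min\{I(X_1;Y|X_2),\ [I(U_0;Y_2)-H(Y|X_1,X_2)]^+\},\\
R_2&\le\min\{I(X_2;Y|X_1),\ [I(X_R;Y_1|U_0)+I(U_0;Y_2)-H(Y|X_1,X_2)]^+\},
\end{aligned}\tag{1}
$$
where $U_0$ is a superposition variable for the downlink. With strong downlinks this is Shannon's inner bound for the two-way channel [2].

Compress-and-forward schemes [3]–[5] lower the penalty $H(Y|X_1,X_2)$ by quantizing $Y$ to a variable $Z$. In particular, noisy network coding [6] achieves
$$
R_1\le\min\{I(X_1;Z|X_2,Q),\ I(X_R;Y_2)-I(Y;Z|X_1,X_2,Q)\}\tag{2}
$$
and the symmetric bound on $R_2$, where $Q$ is a time-sharing variable. Further gains come from layered quantization, partial decoding [4], [7], and hybrid coding [8].

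A second approach uses the linear codes of Körner and Marton [9], so that the RN decodes a sum of the inputs [10]–[12]. Codes over non-abelian groups are studied in [13]. The capacity region is known for binary and finite-field adder channels [1], [14]. For non-adaptive codes it is also known for all deterministic uplinks [15].

In all these relaying schemes, a node's uplink signal depends only on its own messages. Fong and Yeung [16] showed that adaptation can enlarge the capacity region. Its use at the nodes is also the direction left open in [1].

### B. Contributions

We use adaptation to reduce the penalty in (1) and (2). The RN first broadcasts part of what it knows. The nodes then hash functions of their *past* inputs, chosen according to that broadcast. Sums of these hashes let the RN denoise a further part of its observation, and the process repeats.

1. Theorem 4 gives the resulting region for every discrete memoryless separated TWR channel. It contains (1) and (2).
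2. Theorem 6 gives the capacity region, for every downlink, when the RN observes a noisy product in a finite nilpotent group. It assumes that a uniform product is optimal and that its equivocation is below an explicit threshold of at least one bit. To our knowledge, no such result was known for non-abelian groups.
3. Theorem 8 gives channels on which Theorem 4 achieves capacity and beats *every* non-adaptive code by a factor tending to two. It therefore beats all the relaying schemes above, including their combinations and multi-letter extensions. The converse uses a new outer bound, Theorem 1.

We do not claim that Theorem 4 contains the regions of [4], [7], [8] on every channel.

Several ingredients are borrowed. Uncoded transmission followed by a linear hash is the systematic computation code of [10], [11]. Carrying resolution bits in later blocks of the same scheme resembles Schalkwijk's bootstrapping [17]. The downlink code is Tuncel's [18], and our treatment of dithers follows the random-binning method of [19]. The outer bound combines conditional copies of random variables [20] with the idea of answering many queries from a single one-way message [21].

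## II. Information-Theoretic System Model

The model is that of [1]. Alphabets are finite and logarithms are binary. The uplink $p(y|x_1,x_2)$ and the downlink $p(y_1,y_2|x_R)$ are memoryless and have independent noise.

Node $j$ has a uniform message $W_j$ of rate $R_j$ for the other node, and the messages are independent. At time $i$, node $j$ sends a function of $(W_j,Y_j^{i-1})$, and the RN sends a function of $Y^{i-1}$. Node $j$ decodes from $(W_j,Y_j^n)$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability. A code is *non-adaptive* if $X_j^n$ depends only on $W_j$. This places no restriction on the RN.

For a pmf $p(x_R)$ we write
$$
c_1=I(X_R;Y_2),\qquad c_2=I(X_R;Y_1),
$$
so that $c_j$ is the downlink rate available to message $j$.

Besides standard typicality arguments [22], we use three known facts. In the first two, $(V^n,O^n)$ is an i.i.d. sequence, $V$ is a vector over a prime field $\mathbb F_p$, $F$ is a uniformly random matrix with $m$ rows, and $\delta>0$.

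- **(F1) Linear Slepian–Wolf coding** [23]. If $m\log p\ge n(H(V|O)+\delta)$, then $V^n$ can be recovered from $(FV^n,O^n)$ with expected error probability tending to zero.
- **(F2) Leftover hashing** [24]. If $m\log p\le n(H(V|O)-\delta)$, then the expected total variation distance between $(FV^n,O^n)$ and $(D,O^n)$ tends to zero. Here $D$ is uniform and independent of $O^n$.
- **(F3) Strong functional representation** [25]. For any pair $(O,A)$, one can realize $A$ as a function of $O$ and a variable $\Omega$ independent of $O$, with $H(A|\Omega)\le I(O;A)+\log(I(O;A)+1)+4$.

## III. Outer Bounds

By the cut-set bound [1], [22], every achievable pair satisfies
$$
R_1\le\min\{I(X_1;Y|X_2),c_1\},\qquad R_2\le\min\{I(X_2;Y|X_1),c_2\}\tag{3}
$$
for some $p(x_1,x_2)$ and $p(x_R)$. Non-adaptive codes obey a further bound. Put
$$
C_0=\max_{p(x_1,x_2)}I(X_1,X_2;Y),\qquad C=\max_{p(x_R)}I(X_R;Y_2).
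$$

**Theorem 1.** *Consider non-adaptive codes of rates $(R_1,R_2)$ with vanishing error probability, and fix $\ell\ge1$. Let $\mathbf X^{(0)}=(X_1^n,X_2^n)$ and $\mathbf Y=Y^n$. Given $\mathbf Y$, draw $\mathbf X^{(1)},\dots,\mathbf X^{(\ell)}$ from the posterior law of $\mathbf X^{(0)}$, independently of each other and of everything else. Write $X_i^{(l)}$ for the input pair of $\mathbf X^{(l)}$ at time $i$. Then*
$$
R_1+R_2\le C_0+\frac{C-R_1}{\ell}+\frac1{n\ell}\sum_{i=1}^n\Delta_i+o(1),\tag{4}
$$
*where*
$$
\Delta_i=H\big(X_{2,i}^{(1:\ell)}\,\big|\,X_i^{(0)}\big)-I\big(X_i^{(1:\ell)};Y_i\,\big|\,X_i^{(0)}\big).
$$

*Proof.* Write $\mathbf X=\mathbf X^{(0)}$ and $M=Y_2^n$. Since the code is non-adaptive,
$$
(W_1,W_2)\to\mathbf X\to\mathbf Y\to X_R^n\to M
$$
is a Markov chain, and $I(\mathbf Y;M)\le nC$. Given $X_j^n$, the message $W_j$ is independent of all the other variables. Fano's inequality therefore gives $H(W_j|X_j^n)=o(n)$ and $H(X_1^n|X_2^n,M)=o(n)$. It also gives $I(\mathbf X;M)\ge nR_1-o(n)$. Hence
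$$
H(\mathbf X|\mathbf Y)\ge n(R_1+R_2-C_0)-o(n),\qquad I(\mathbf Y;M|\mathbf X)\le n(C-R_1)+o(n).\tag{5}
$$

We expand $H(\mathbf Y,\mathbf X^{(1:\ell)}|\mathbf X,M)$ in two orders. Taking $\mathbf Y$ first shows that it equals
$$
\sum_iH(Y_i|X_i^{(0)})-I(\mathbf Y;M|\mathbf X)+\ell H(\mathbf X|\mathbf Y).
$$
For the other order, take node 2's codewords in the copies, then node 1's codewords, and then $\mathbf Y$. Each $(\mathbf X^{(l)},M)$ has the law of $(\mathbf X,M)$, so node 1's codewords contribute $o(n)$. The same entropy is thus at most
$$
\sum_iH(X_{2,i}^{(1:\ell)}|X_i^{(0)})+\sum_iH(Y_i|X_i^{(0:\ell)})+o(n).
$$
Comparing the two expressions and using (5) proves (4). ∎

**Discussion 2.** When $R_1+R_2>C_0$, the RN is left with many plausible codeword pairs, and its broadcast must serve almost all of them. Theorem 1 charges it for serving $\ell$ additional pairs. The next section shows how the nodes can reduce this burden after hearing from the RN.

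## IV. Forwarding Strategies at the Relay Node

We first show how to carry interactive announcements of the RN over an arbitrary downlink. We then give the relaying strategy and apply it to two classes of channels.

### A. Broadcasting interactive announcements

A *board scheme* of length $J$ has independent finite seeds $S_1,S_2$, one at each node, and a fixed finite sequence of steps of two kinds.

- In an *uplink use*, node $j$ sends a function of $S_j$ and the announcements so far. There are $J$ such steps.
- In an *announcement*, the RN draws a finite-valued $A_t$ from a conditional pmf given $A^{t-1}$ and the uplink outputs $\mathbf Y_t$ received so far. Both nodes see $A_t$ without error.

With $S=(S_1,S_2)$ and $\mathbf A$ the list of all announcements, define
$$
a_1=\frac{I(S_1;\mathbf A|S_2)}J,\qquad a_2=\frac{I(S_2;\mathbf A|S_1)}J,\qquad e=\frac1J\sum_tI(\mathbf Y_t;A_t|S,A^{t-1}).
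$$
An announcement of fresh independent randomness contributes zero to $e$ and to the chain-rule expansions of $a_1$ and $a_2$.

**Lemma 3.** *For every board scheme and every $p(x_R)$, all pairs with $0<R_j<\min\{a_j,c_j-e\}$, $j=1,2$, lie in the capacity region.*

*Proof.* *Step 1: deterministic announcements.* Run $n$ independent copies in lockstep, and let a bar denote the collection of $n$ copies of a variable. For each $t$, apply (F3) to $(\bar{\mathbf Y}_t,\bar A_t)$ conditioned on each value of $\bar A^{t-1}$. This gives $\Omega_t$, independent of the seeds and of all earlier variables, such that $\bar A_t$ is a function of $(\bar{\mathbf Y}_t,\bar A^{t-1},\Omega_t)$ and
$$
H(\bar A_t|\bar A^{t-1},\Omega_t)\le nI(\mathbf Y_t;A_t|A^{t-1})+O(\log n).
$$
By independence, $I(\bar S;\bar A_t|\bar A^{t-1},\Omega_t)\ge nI(S;A_t|A^{t-1})$. Subtracting, and using the chain $S\to(\mathbf Y_t,A^{t-1})\to A_t$, we get
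$$
H(\bar A_t|\bar S,\bar A^{t-1},\Omega_t)\le nI(\mathbf Y_t;A_t|S,A^{t-1})+O(\log n).
$$
With $\Omega=(\Omega_t)_t$, it follows that $H(\bar{\mathbf A}|\bar S,\Omega)\le nJe+O(\log n)$. Since $\Omega$ is independent of the seeds, $I(\bar S_1;\bar{\mathbf A}|\bar S_2,\Omega)\ge nJa_1$, and likewise for $a_2$.

The variable $\Omega$ selects one of finitely many schemes with deterministic announcements. Concatenate these in rational proportions close to their probabilities. At an arbitrarily small loss in $(a_1,a_2,e)$, we may thus assume deterministic announcements. Then $Je=H(\mathbf A|S)$.

*Step 2: lowering the rates.* Choose $r_j$ with $R_j<r_j<\min\{a_j,c_j-e\}$. Regard $p(\mathbf a|s_1,s_2)$ as a memoryless two-way channel. Use it $n$ times with independent i.i.d. codebooks of sizes $\lceil2^{nJr_j}\rceil$, and take the two uniform indices as new seeds.

The expected decoding error vanishes [2]. The entropy of the announcements given both indices is an average of sums of $n$ i.i.d. bounded terms. Its expected absolute deviation from $nJe$ is therefore $O(\sqrt n)$. By Fano's inequality, some codebooks give a scheme with parameters $(r_1,r_2,e)+o(1)$. We may thus assume
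$$
R_j<a_j,\qquad a_j+e<c_j,\qquad j=1,2.\tag{6}
$$

*Step 3: hashing over the downlink.* Merge announcements so that exactly one, $A_t$, follows the $t$-th uplink use. Split message $j$ into $B$ parts of $nJR_j$ bits. Part $b$ selects an i.i.d. random codeword of $n$ seeds, which drives batch $b$ of $n$ copies of the scheme.

Divide time into frames of $nJ$ channel uses. In frame $f$, the nodes perform use $t$ of batch $f-2(t-1)$, for every $t$ for which this batch exists. The RN computes the resulting tuple of announcements. A fresh random map assigns to each possible tuple an independent codeword of length $nJ$, i.i.d. according to $p(x_R)$. The RN sends the assigned codeword in frame $f+1$, in time for the next uplink use of these batches.

To bound the probability of a first error, we analyze the system in which the nodes are given the correct earlier announcements. Node 2 lists all tuples whose components are jointly typical with its seeds and the earlier announcements of their respective batches. The list contains the true tuple with probability tending to one. For any $\delta>0$, its log-size can be made at most
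$$
n\sum_tH(A_t|S_2,A^{t-1})+n\delta=nH(\mathbf A|S_2)+n\delta=nJ(a_1+e)+n\delta .
$$
The list is independent of the current random map. By (6) and the packing lemma, with probability tending to one only the true tuple has a codeword jointly typical with node 2's downlink output. The same holds at node 1.

At the end of a batch, each node decodes the other's message part, because $R_j<a_j$. The scheme occupies $B+2J-1$ frames. Let $n\to\infty$ and then $B\to\infty$. ∎

### B. Interactive Hash-and-Forward Relaying

A *dialogue* is the following single-letter object. Let $Q,U_1,U_2$ be independent, let $X_j$ be a function of $(U_j,Q)$, and let $Y$ be the uplink output. Put $U=(U_1,U_2)$ and $\Pi_0=Q$. For each round $k=1,\dots,K$, choose a prime $p_k$, a dimension $d_k$, two maps and a test channel, and set
$$
\begin{aligned}
V_{jk}&=f_{jk}(U_j,\Pi_{k-1})\in\mathbb F_{p_k}^{d_k}, & T_k&=V_{1k}+V_{2k},\\
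Z_k&\sim p(z_k|Y,\Pi_{k-1},T_k), & \Pi_k&=(\Pi_{k-1},T_k,Z_k).
\end{aligned}
$$
In round $k$ the RN will learn $T_k$ and announce $(T_k,Z_k)$. Write $\Pi=\Pi_K$ and $\rho_k=H(T_k|Y,\Pi_{k-1})$. The chain rule gives
$$
\rho:=I(U;\Pi|Y,Q)=\sum_k\rho_k,\qquad \nu:=I(Y;\Pi|U,Q)=\sum_kI(Y;Z_k|U,\Pi_{k-1},T_k).\tag{7}
$$

For some $s\ge1$, the first $s$ rounds are *carriers*. Their primes are distinct, and their maps depend only on $(U_j,Q)$. Every round $k$ must use the prime of some carrier, denoted $i(k)$. The dialogue is *admissible* if, for each $i\le s$, the load $\lambda_i=\sum_{k:\,i(k)=i}\rho_k$ is zero or satisfies
$$
\lambda_i<\min_{j=1,2}H(V_{ji}|V_{j1},\dots,V_{j,i-1},Q).\tag{8}
$$
With a single prime, this says that $\rho=0$ or $\rho<\min_jH(V_{j1}|Q)$.

**Theorem 4.** *For every admissible dialogue and every $p(x_R)$, the capacity region contains all nonnegative pairs satisfying*
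$$
\begin{aligned}
R_1&\le\min\big\{I(U_1;\Pi|U_2,Q)-\rho,\ [I(X_R;Y_2)-\nu]^+\big\},\\
R_2&\le\min\big\{I(U_2;\Pi|U_1,Q)-\rho,\ [I(X_R;Y_1)-\nu]^+\big\}.
\end{aligned}\tag{9}
$$

*Proof.* We have
$$
I(U_1;\Pi|U_2,Q)\le I(U_1;Y|U_2,Q)+I(U_1;\Pi|Y,U_2,Q)\le I(X_1;Y|X_2,Q)+\rho,
$$
and symmetrically. So if one rate is zero, one-way decode-and-forward achieves the other. For the remaining pairs, Lemma 3 reduces the claim to constructing board schemes whose parameters are, in the limit, at least as good as
$$
\big(I(U_1;\Pi|U_2,Q)-\rho,\ \ I(U_2;\Pi|U_1,Q)-\rho,\ \ \nu\big).\tag{10}
$$

*Hash functions.* Fix a small $\delta>0$. Let $m_k=\lceil n(\rho_k+\delta)/\log p_k\rceil$ if $\rho_k>0$, and $m_k=0$ otherwise. For each $k$, take a matrix $E_k$ over $\mathbb F_{p_k}$ with $m_k$ rows, acting on $V_{j,i(k)}^n$. For $k>s$, also take a matrix $F_k$ with $m_k$ rows, acting on $V_{jk}^n$. We can choose them so that the following hold for $n$ i.i.d. copies of the dialogue.

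- (a) With error probability $o(1)$, $T_k^n$ is recoverable from $(Y^n,\Pi_{k-1}^n)$ together with $E_kT_k^n$ if $k\le s$, or together with $F_kT_k^n$ if $k>s$.
- (b) For each $j$, the *label* $(E_kV_{j,i(k)}^n)_{k\le K}$ is within $o(1)$ in total variation of being uniform and independent of $Q^n$.

Indeed, draw the matrices independently and uniformly. Property (a) follows from (F1). For (b), apply (F2) to the carriers $i=s,\dots,1$ in turn, with $Q^n$ and node $j$'s earlier carriers as side information. Condition (8) permits this for small $\delta$. The sum of the expected errors is $o(1)$, so suitable fixed matrices exist.

*Encoding.* Use $B'=B+K-s$ blocks of $n$ uplink uses. Before block $b$, the RN announces a fresh i.i.d. sequence $Q^n(b)$. It then announces independent uniform dithers $D_{jk}(b)\in\mathbb F_{p_k}^{m_k}$. Node $j$ draws $U_j^n(b)$ from its i.i.d. law conditioned on
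$$
E_kV_{j,i(k)}^n(b)=
\begin{cases}
D_{jk}(b), & k\le s,\\
D_{jk}(b)+F_kV_{jk}^n(b-k+s), & k>s,
\end{cases}\tag{11}
$$
and sends the corresponding inputs. Terms from nonexistent blocks are zero. If the condition has probability zero, the node uses a fixed sequence.

Formally, the seed $S_j$ is a table holding an independent such sample for every block, every value of $Q^n$ and every label.

*Relaying.* Adding (11) over $j$ shows that the RN knows $E_kT_k^n(b)$ for $k\le s$. After block $b$, it performs rounds $1,\dots,s$ of that block in order. To perform round $k$, it decodes $T_k^n$ by (a), draws $Z_k^n$ letter by letter from the test channel, and announces both.

The RN now knows all carrier sums of block $b$. For $k>s$, it computes
$$
E_kT_{i(k)}^n(b)-D_{1k}(b)-D_{2k}(b)=F_kT_k^n(b-k+s),
$$
and performs round $k$ of block $b-k+s$, if that block exists. Round $k-1$ of that block was completed after block $b-1$, so (11) is causal. At the end, all rounds of the first $B$ blocks are complete.

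*An ideal system.* Suppose instead that all blocks consist of i.i.d. copies of the dialogue, that the RN announces the true $T_k^n$, and that the dithers are *defined* by (11). By (b), the dithers of each block are then within $o(1)$ of being uniform and independent of the past and of $Q^n(b)$. Given these variables, the sequences $U_1^n(b),U_2^n(b)$ have exactly the conditional laws used by the real encoders. By (a), the RN's decoders return the true sums with probability $1-o(1)$.

Coupling the two systems block by block shows that the joint laws of the chosen sequences, outputs and announcements are within $o(1)$ in total variation. For fixed $B$ these variables take $2^{O(n)}$ values. Any conditional mutual information among them therefore differs by $o(n)$ between the systems.

*Rates.* Let $\mathbf U_j^t$ be the sequences that node $j$ has used before announcement $t$. They are determined by $(S_j,A^{t-1})$, and their positions in the table are determined by $(\mathbf U_j^t,A^{t-1})$. Given the latter pair, the unused entries of $S_j$ are independent of the other seed, the outputs so far and $A_t$. Thus, in the real system,
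$$
nB'a_1={\sum_t}'I(\mathbf U_1^t;A_t|\mathbf U_2^t,A^{t-1}),\qquad
nB'e={\sum_t}'I(\mathbf Y_t;A_t|\mathbf U_1^t,\mathbf U_2^t,A^{t-1}).\tag{12}
$$
The primed sums run over the announcements $(T_k^n,Z_k^n)$, since the others are fresh randomness. The number of terms does not depend on $n$, so up to $o(n)$ we may evaluate (12) in the ideal system. There, later blocks are independent of the past, and we may replace $\mathbf U_j^t$ by the full collection $\mathbf U_j$.

In the ideal system, the sum of $I(\mathbf U_1;A_t|\mathbf U_2,A^{t-1})$ over *all* announcements is
$$
I(\mathbf U_1;\mathbf A|\mathbf U_2)\ge nB\,I(U_1;\Pi|U_2,Q).
$$
Announcements of $Q^n$ contribute zero. Node 2's dithers are functions of $\mathbf U_2$ and earlier announcements. Hence each dither announcement contributes at most the length of node 1's dithers, which is $\sum_km_k\log p_k$. Removing these terms gives
$$
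a_1\ge\frac B{B'}I(U_1;\Pi|U_2,Q)-\rho-K\delta-o(1),
$$
and symmetrically for $a_2$.

For the second sum in (12), all dithers are functions of $(\mathbf U_1,\mathbf U_2)$ and the other earlier announcements. Round $k$ of a block therefore contributes exactly $nI(Y;Z_k|U,\Pi_{k-1},T_k)$. By (7), $e\le\nu+o(1)$.

Letting $n\to\infty$, then $B\to\infty$ and $\delta\to0$, gives (10). ∎

**Discussion 5.** Take $K=1$ and $V_{j1}=0$. Then $\rho=0$, and (9) gives (2). The further choice $Z_1=Y$ contains (1), because on a degraded downlink
$$
I(U_0;Y_2)\le c_1,\qquad I(X_R;Y_1|U_0)+I(U_0;Y_2)\le c_2 .
$$
With $K=1$, $U_j=V_{j1}$ and constant $Q,Z_1$, the uplink terms become the compute-and-forward rates $H(U_j)-H(U_1+U_2|Y)$ of [12], whenever both are positive.

The new cases have $K>s$. There, the sum that the RN decodes is selected after the inputs have been transmitted.

### C. The capacity region of nilpotent group channels

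A nontrivial finite nilpotent group $G$ is a direct product of nontrivial groups $P_1,\dots,P_s$ whose orders are powers of distinct primes. All finite abelian groups and all groups of prime-power order are nilpotent. For a nontrivial $p$-group $P$, the Frattini subgroup $\Phi(P)$ is generated by the commutators and $p$-th powers. It is a proper characteristic subgroup, and $P/\Phi(P)$ is a vector space over $\mathbb F_p$. Put
$$
\kappa(G)=\min_i\log|P_i/\Phi(P_i)|\ \ge 1 .
$$

**Theorem 6.** *Let the inputs take values in a nontrivial finite nilpotent group $G$, and let $Y$ depend on them only through $T=X_1X_2$. Suppose that uniform $T$ maximizes $I(T;Y)$ and satisfies $H(T|Y)<\kappa(G)$. Then, for every downlink, the capacity region is the union over $p(x_R)$ of the rectangles*
$$
0\le R_j\le\min\{\log|G|-H(T|Y),\ c_j\},\qquad j=1,2,\tag{13}
$$
*with $T$ uniform. In particular, this holds for $Y=X_1X_2N$ with independent noise $N$ and $H(N)<\kappa(G)$. In that case $H(T|Y)=H(N)$.*

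*Proof.* Both uplink terms in (3) are at most $\max I(T;Y)$, which gives the converse.

For achievability, form a chain $G=G_0\supset G_1\supset\dots\supset G_K=\{1\}$ as follows. In step $k\le s$, replace the factor $P_k$ by $\Phi(P_k)$. In each later step, replace one remaining nontrivial factor by its Frattini subgroup. Every $G_k$ is normal in $G$. For each $k$ there is a surjective homomorphism $\varphi_k:G_{k-1}\to\mathbb F_{p_k}^{d_k}$ with kernel $G_k$, where $p_k$ is one of $p_1,\dots,p_s$.

Let $U_j=X_j$ be uniform, and let $Q$ and all $Z_k$ be constant. We define the rounds so that $\Pi_k$ and the coset $TG_k$ determine each other. For $k\le s$, let $V_{jk}$ be the image of $X_j$ in $P_k/\Phi(P_k)$. Then $T_k$ is the image of $T$, as required. For each $j$, these $s$ variables are independent and uniform.

Let $k>s$, and fix representatives for the cosets of $G_{k-1}$. Let $g$ represent $TG_{k-1}$ and let $h$ represent $X_1G_{k-1}$. By induction, $g$ is a function of $\Pi_{k-1}$. Node 1 knows $h$. So does node 2, because $X_1G_{k-1}=gX_2^{-1}G_{k-1}$. Now
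$$
Tg^{-1}=(X_1h^{-1})(hX_2g^{-1}),
$$
and both factors lie in $G_{k-1}$. Set
$$
V_{1k}=\varphi_k(X_1h^{-1}),\qquad V_{2k}=\varphi_k(hX_2g^{-1}).
$$
Then $T_k=\varphi_k(Tg^{-1})$, which given $g$ is equivalent to $TG_k$. This completes the induction.

Thus $\Pi$ is equivalent to $T$, and
$$
I(U_1;\Pi|U_2)=I(U_2;\Pi|U_1)=\log|G|,\qquad \rho=H(T|Y),\qquad \nu=0 .
$$
Every load is at most $\rho<\kappa(G)$, so (8) holds. Theorem 4 gives (13). ∎

**Discussion 7.** For the additive group of a finite field, $\kappa(G)=\log|G|$. Every such adder uplink of positive capacity is then covered, including the binary adder of [1]. For the quaternion and dihedral groups of order 8, the theorem covers every noise with $H(N)<2$.

Suppose that $Y=X_1X_2N$ and that the two downlinks are identical, with capacity $C_0=\log|G|-H(N)$. Then (1) gives each node at most $[C_0-H(N)]^+$, and decode-and-forward gives a sum rate of at most $C_0$. Under the hypothesis of Theorem 6, each node obtains $C_0$.

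### D. The capacity region of a fading adder channel with false alarms

Let $\ell\ge2$ be a power of two and let $q=2^r>\ell^4$. Put $\beta=\ell^4/q$ and $m=4\log\ell+1$. Node $j$ sends $X_j=(X_j',X_j'')\in\mathbb F_2^m\times\mathbb F_q$, and the RN observes
$$
Y=(X_1'+X_2',\ \Gamma,\ L),\qquad L=\{T\}\cup\Lambda,\qquad T=X_1''+\Gamma X_2''.\tag{14}
$$
The gain $\Gamma$ is uniform on $\mathbb F_q\setminus\{0\}$. The set $\Lambda$ of false alarms contains each element of $\mathbb F_q$ independently with probability $\beta$. Both are drawn afresh in each use, independently of each other and of the inputs.

**Theorem 8.** *The uplink (14) has $r<C_0\le r+1$, and the following hold.*

*(i) If $c_1,c_2\ge2r+1$ for some $p(x_R)$, then the capacity region is $[0,C_0]^2$, and Theorem 4 achieves it.*

*(ii) For every downlink, with $C=\max_{p(x_R)}I(X_R;Y_2)$, every pair achievable by non-adaptive codes satisfies*
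$$
R_1+R_2\le r+\frac{C+7r}{\ell}+9\log\ell+3.\tag{15}
$$

*Proof.* Let $P_\Lambda$ be the law of $\Lambda$. Given $T$, the law of $L$ is $P_\Lambda$ conditioned on containing $T$. Its divergence from $P_\Lambda$ is $\log(1/\beta)$, so $I(T;L)\le r-4\log\ell$.

By symmetry and concavity, uniform $T$ maximizes $I(T;L)$. For uniform $T$ the posterior is uniform on $L$, and Jensen's inequality gives
$$
H(T|L)\le\log(1+\ell^4)<m.
$$
Hence $C_0=m+r-H(T|L)$ lies in $(r,r+1]$.

*Part (i).* Use uniform $U_j=X_j$, constant $Q$, the prime 2, and two rounds:
$$
V_{j1}=X_j',\quad Z_1=\Gamma;\qquad V_{12}=X_1'',\quad V_{22}=\Gamma X_2'',\quad Z_2\text{ constant}.
$$
Then $\rho_1=0$ and $\rho_2=H(T|L)<m$, so the dialogue is admissible. Both uplink terms in (9) equal $m+r-\rho_2=C_0$, and $\nu=\log(q-1)<r$. Thus $(C_0,C_0)$ is achievable. The converse is (3).

*Part (ii).* We apply Theorem 1 with $\ell$ copies. Fix a time $i$ and omit it from the notation. Let $P^{(l)}\in\mathbb F_q^2$ be the pair $(X_1'',X_2'')$ of copy $l$. Write $t_\Gamma(x)=x_1+\Gamma x_2$, and say that distinct points $x,x'$ *collide* if $t_\Gamma(x)=t_\Gamma(x')$. Two fixed distinct points collide with probability at most $1/(q-1)\le2/q$. We first show that
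$$
\Pr\{P^{(l)}\text{ and }P^{(l')}\text{ are distinct and collide}\}\le9/\ell^2.\tag{16}
$$

By exchangeability, take $(l,l')=(0,1)$. Condition on the uplink outputs at all other times and on the current $X_1'+X_2'$. Then $P^{(0)}$ has some law $\pi$. Because the code is non-adaptive, $(\Gamma,\Lambda)$ keeps its law and remains independent of $P^{(0)}$. The posterior given $(\Gamma,L)$ is $\pi$ restricted to $t_\Gamma^{-1}(L)$ and normalized. So the conditional probability in (16) is $\mathbb E[u/w]$, where $u$ is the $\pi$-mass of the points colliding with $P^{(0)}$ and $w=\pi(t_\Gamma^{-1}(L))\ge u$.

Let $h=2q/\ell^2$, an integer at most $q/2$. Call $h$ points of largest mass *heavy*, and let $\tau$ be the smallest of their masses. A heavy point collides with $P^{(0)}$ with probability at most $2h/q=4/\ell^2$. If $\tau=0$, this proves (16).

Otherwise put $\pi'=\min(\pi,\tau)$ and $\mu=\sum_x\pi'(x)\ge h\tau$, and let
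$$
w'=\sum_x\pi'(x)\,\mathbf 1\{t_\Gamma(x)\in\Lambda\}\le w.
$$
Each indicator has mean $\beta$, and two distinct indicators have covariance at most $2\beta/q$. Therefore
$$
\mathbb Ew'=\beta\mu,\qquad \operatorname{Var}w'\le\beta\tau\mu+\frac{2\beta\mu^2}{q}\le\frac{2\beta\mu^2}{h}.
$$
Chebyshev's inequality gives $\Pr\{w'<\beta\mu/2\}\le8/(\beta h)=4/\ell^2$.

Let $u'$ be the $\pi'$-mass of the points colliding with $P^{(0)}$, so that $\mathbb Eu'\le2\mu/q$. Outside the two exceptional events, $u=u'$ and $w\ge\beta\mu/2$. Hence
$$
\mathbb E[u/w]\le\frac4{\ell^2}+\frac4{\ell^2}+\frac4{\beta q}\le\frac9{\ell^2},
$$
which proves (16).

Now remove the conditioning. Let $\sigma$ be the number of distinct points among $P^{(0)},\dots,P^{(\ell)}$, and let $\sigma'$ be the number of their distinct images under $t_\Gamma$. The difference $\sigma-\sigma'$ is at most the number of colliding pairs, so
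$$
\mathbb E[\sigma-\sigma']\le\binom{\ell+1}2\frac9{\ell^2}<7.
$$

To describe $X_2^{(1:\ell)}$ given $X^{(0)}$, it suffices to give the $\ell$ components in $\mathbb F_2^m$, the pattern of equalities among the points, and one field element for each new point. There are at most $(\ell+1)!\le(2\ell)^\ell$ patterns. Thus
$$
H(X_2^{(1:\ell)}|X^{(0)})\le\ell m+\ell(\log\ell+1)+r\,\mathbb E[\sigma-1].\tag{17}
$$

Given $\Gamma$ and $X^{(0:\ell)}$, the set $L$ must contain $\sigma'$ specified elements. Its conditional law therefore has divergence at least $\sigma'\log(1/\beta)$ from $P_\Lambda$. Given only $(\Gamma,X^{(0)})$, the divergence is exactly $\log(1/\beta)$. The difference of the expected divergences is $I(X^{(1:\ell)};L|X^{(0)},\Gamma)$, so
$$
I(X^{(1:\ell)};Y|X^{(0)})\ge(r-4\log\ell)\,\mathbb E[\sigma'-1].\tag{18}
$$

Subtracting (18) from (17) and using $\sigma'-1\le\ell$ gives $\Delta_i\le7r+\ell(9\log\ell+2)$. Together with $C_0\le r+1$, (4) yields (15). ∎

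**Discussion 9.** Let $r\ge32$ be a power of two, take $\ell=r$, and let the downlink broadcast $2r+1$ bits without noise. Theorem 4 achieves the sum capacity, which exceeds $2r$. Non-adaptive codes achieve at most $r+9\log r+13$. For $r=1024$, these two numbers are 2048 and 1127.

The limiting factor of two is the largest possible on any separated TWR channel. If $(R_1,R_2)$ is achievable, then by (3) one-way decode-and-forward achieves each of $(R_1,0)$ and $(0,R_2)$ without adaptation.

The saving in downlink capacity can be exponential. Let $r$ be a multiple of 20 and take $\ell=2^{r/20}$. By (15), non-adaptive codes need
$$
C\ge(0.55r-3)\,2^{r/20}-7r
$$
to achieve $(r,r)$, whereas $2r+1$ bits suffice for Theorem 4.

Shannon's inner and outer bounds coincide for (14), so adaptation would be useless if both nodes observed $Y$ directly. The whole gain comes from reducing the noise that the RN forwards.

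## V. Conclusions

We extended hash-and-forward relaying by letting the nodes return linear hashes chosen in response to the RN's broadcasts. The resulting region contains the HF and noisy network coding regions. It is the capacity region for nilpotent group uplinks under the hypotheses of Theorem 6. On an explicit large-alphabet family, it achieves capacity and asymptotically doubles the best non-adaptive sum rate. Our results do not settle non-nilpotent groups or noise above the threshold $\kappa(G)$, and the capacity region of the general TWR channel remains open.
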